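\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsfonts,amsthm}

\newcommand{\vol}{\operatorname{vol}}
\newcommand{\pv}{p_{\mathrm{vol}}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\defeq}{\overset{\mathrm{def}}{=}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\begin{document}

\title{A Short Proof of the Asymptotic Formula for Parametric Complexity on Riemannian Data Spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The normalized maximum likelihood (NML) code-length contains a normalizing constant, the parametric complexity (PC), which can seldom be evaluated exactly. Fukuzawa, Suzuki, and Yamanishi showed that Rissanen's asymptotic formula for the PC remains valid when the data lie on a Riemannian manifold. Their proof is a reduction to Rissanen's argument, which quantizes the parameter space. In this study, we give a short direct proof. We integrate the likelihood over a small ball centered at the maximum likelihood estimator and exchange the order of integration. This bounds the PC from both sides by the integral of one small-ball probability, and the formula follows by bounded convergence. No partition, Laplace approximation, or local limit theorem is needed. The proof does not use the uniformity of the asymptotic normality, the continuity of the Fisher information, or bounds on its determinant. We also derive the simplified formula on Riemannian symmetric spaces, and verify the hypotheses for Gaussian distributions on hyperbolic space.
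\end{abstract}

\section{Introduction}
\IEEEPARstart{M}{odel} selection by the minimum description length principle compares models through their normalized maximum likelihood (NML) code-lengths \cite{shtarkov,grunwald}. The difficult part of this code-length is the parametric complexity (PC), the integral $\C_n$ of the maximized likelihood over data sequences of length $n$. For a $k$-dimensional model with compact parameter set $\Theta$ and Fisher information $I(\theta)$, Rissanen (1996) obtained the following formula \cite{rissanen96}.
\begin{equation}
\label{formula}
\log\C_n=\frac{k}{2}\log\frac{n}{2\pi}+\log\int_\Theta\sqrt{|I(\theta)|}\,d\theta+o(1).
\end{equation}
Motivated by graph embeddings in curved spaces, Fukuzawa, Suzuki, and Yamanishi (2025) introduced the Riemannian manifold NML (Rm-NML) \cite{fsy}. Their main theorem \cite[Theorem 4]{fsy} establishes Equation (\ref{formula}) on Riemannian data spaces under five regularity conditions. They specialize it to symmetric spaces in \cite[Theorem 6]{fsy}.

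The proof in \cite{fsy} observes that the volume element does not affect the Fisher information, and then invokes Rissanen's proof. That proof cuts $\Theta$ into hyperrectangles with sides of order $r/\sqrt n$, which creates three tasks.
\begin{enumerate}
\item The probability that the maximum likelihood estimator (MLE) falls in a cell must be approximated at about $n^{k/2}$ parameter values that move with $n$. This is why uniform asymptotic normality is assumed.
\item The sum over the cells must be shown to approach an integral. This uses the continuity of $I(\theta)$.
\item The cells that meet the boundary of $\Theta$ must be controlled.
\end{enumerate}

This study dispenses with the partition. Let $B$ be a ball of radius $r/\sqrt n$, let $\lambda$ be Lebesgue measure, and let $F_n(\theta)$ be the probability under $\theta$ that the MLE lies in $\Theta$ and within $r/\sqrt n$ of $\theta$. Taylor's formula and one exchange of integrals give
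\begin{equation*}
\int_\Theta F_n\,d\theta\le\lambda(B)\,\C_n\le e^{Kr^2/2}\int_\Theta F_n\,d\theta+o(1),
\end{equation*}
where $K$ bounds the observed information. Since $0\le F_n\le1$, it suffices to know the limit of $F_n(\theta)$ at each fixed $\theta$. Letting $n\to\infty$ and then $r\to0$ yields Equation (\ref{formula}).

\subsection{Related research}
The closest earlier argument is that of Rissanen (1996) \cite{rissanen96}. We take from it the scale $r/\sqrt n$, the use of the Hessian bound to compare likelihoods at that scale, and the order of the two limits. Our contribution is to replace the fixed cells by a ball that moves with the MLE.

Another line of work expresses the PC exactly through the density of the MLE evaluated at the true parameter. This is due to Barron, Rissanen, and Yu (1998) and Rissanen (2012) \cite{bry,rissanen12}. Suzuki, Fukuzawa, and Yamanishi (2024) justified it for continuous data by the coarea formula \cite{sfy}. To pass from that identity to Equation (\ref{formula}), one needs convergence of the densities. Suzuki and Yamanishi (2018) did so by Fourier inversion, Fubini's theorem, and dominated convergence, and they already avoided uniform normality and determinant bounds \cite{sy}. In exchange, they assume an integrable envelope for the characteristic functions of the MLE. That assumption supplies a local limit theorem and is not among the conditions of \cite{fsy}. Our inequality can be viewed as a smoothed form of the density identity, for which convergence in distribution is enough.

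Takeuchi and Barron (2024) obtain the same asymptotic value from Bayes mixtures under different hypotheses \cite{tb}. Their lower bound also applies Tonelli's theorem to pairs $(\theta,x^n)$ with $\theta$ near the MLE, followed by a Laplace approximation. Their upper bound enlarges the model by exponential tilting, because the observed and expected information may differ. On our much smaller ball the likelihood is almost constant, so this difference plays no role. Upper bounds on the Hessian were also used by Miyaguchi and Yamanishi (2018) to control the regret of mixtures \cite{my}.

On symmetric spaces, the idea of splitting the Fisher information by means of isometries appears in Said, Bombrun, and Berthoumieu (2017) \cite{sbb} and in \cite{fsy}. We claim no novelty for that step, and include it to keep the paper self-contained.

\subsection{Organization}
Section \ref{Sec2} recalls the Rm-NML and the five conditions. Section \ref{Sec3} states the asymptotic formula, deduces the theorem of \cite{fsy}, and treats symmetric spaces. Section \ref{Sec4} checks the hypotheses on hyperbolic space, and Section \ref{Sec5} is the conclusion. The main proof is in Appendix \ref{ApA} and is independent of the other appendices.

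\section{Preliminary}
\label{Sec2}
\subsection{Rm-NML and parametric complexity}
Let $\M$ be a Riemannian manifold, let $\X\subset\M$ be the data space, and let $\vol$ denote the Riemannian volume on $\M$ or on $\M^n$. The parameter ranges over a smooth manifold $N$ of dimension $k\ge1$. For each $n$, let $\pv(x^n\mid\theta)$ be a jointly measurable family of probability densities on $\X^n$ with respect to $\vol$, and let $P_\theta$ be the corresponding laws. Independence is not assumed. Logarithms are natural, although Equation (\ref{formula}) can be read in any base.

Fix a compact set $\Theta\subset N$. Let $\hat\theta=\hat\theta(x^n)$ be a measurable maximizer of the likelihood over some set that contains $\Theta$. We write
\begin{equation*}
\hat p(x^n)=\pv(x^n\mid\hat\theta),\qquad \X^n(\Theta)=\{x^n:\hat\theta\in\Theta\}.
\end{equation*}

\begin{dfn}[PC and Rm-NML code-length \cite{fsy}]
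The PC, and the code-length of $x^n\in\X^n(\Theta)$, are
\begin{align}
\C_n=\C_n(\Theta)&\defeq\int_{\X^n(\Theta)}\hat p(x^n)\,d\vol(x^n),\\
\mathcal{L}_{\mathrm{Rm\text{-}NML}}(x^n)&\defeq-\log\hat p(x^n)+\log\C_n.
\end{align}
\end{dfn}
This covers both conventions in \cite{fsy}. Maximizing over $\Theta$ gives $\X^n(\Theta)=\X^n$, as in \cite[Definition 4]{fsy}. Maximizing over $N$ gives the restricted data space of \cite[Section VI]{fsy}.

\subsection{Regularity conditions}
As in \cite{fsy}, choose a coordinate system $\phi$ whose domain contains $\Theta$. We identify $\theta$ with $\phi(\theta)\in\R^k$, so that $d\theta$ stands for $d\phi(\theta)$. An MLE that does not exist, or lies outside the chart, is treated as a point at infinity. The observed information and the Fisher information are
\begin{align}
I(x^n,\theta)&\defeq-\frac1n\frac{\partial^2\log\pv(x^n\mid\theta)}{\partial\theta\,\partial\theta^\top},\\
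I(\theta)&\defeq\lim_{n\to\infty}E_\theta[I(x^n,\theta)].
\end{align}
We write $|\cdot|$ for the determinant and $Z_\theta$ for a random vector with law $\mathcal{N}(0,I(\theta)^{-1})$. The hypotheses of \cite[Theorem 4]{fsy} are the following.
\begin{enumerate}
\item $\Theta$ is compact, and $|I(\theta)|$ is bounded away from $0$ and $\infty$ on it.
\item $I(\theta)$ is continuous.
\item $\int_\Theta\sqrt{|I(\theta)|}\,d\theta$ is finite.
\item The MLE is uniformly asymptotically normal. By \cite[Definition 5]{fsy}, this means that there are $\varepsilon_n\to0$ with
\begin{equation}
\label{uniform}
\bigl|P_\theta(\sqrt n(\hat\theta-\theta)\in A)-P(Z_\theta\in A)\bigr|\le\varepsilon_n
\end{equation}
for all $\theta\in\Theta$ and all measurable $A$ with $\lambda(\partial A)=0$.
\item One positive definite matrix $C_0$ satisfies $I(x^n,\theta)<C_0$ for all $n$ and all $x^n\in\X^n(\Theta)$.
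\end{enumerate}

Condition 5 is stated in \cite{fsy} without a range for $\theta$. We treat both the case where it holds near $\Theta$ and the case where it holds only on $\Theta$. The latter needs the following standard notion.

\begin{dfn}[Cone property]
The set $\Theta$ has the cone property if each of its points is the vertex of a cone contained in $\Theta$ and congruent to one fixed bounded circular cone with nonempty interior.
\end{dfn}
Convex bodies and closures of bounded Lipschitz domains have this property.

\section{Asymptotic calculation of the PC}
\label{Sec3}
\subsection{General Riemannian data spaces}
We state the theorem under the two hypotheses that the proof uses.

\begin{thm}[Asymptotic formula for the PC]
\label{main}
Let $\Theta$ be compact, and let $I(\theta)$ be measurable and positive definite on $\Theta$. Assume the following.
\begin{itemize}
\item[(N)] For almost every $\theta\in\Theta$, we have $\sqrt n(\hat\theta-\theta)\to Z_\theta$ in distribution under $P_\theta$, and $P_\theta(\hat\theta\in\Theta)\to1$.
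\item[(H)] There is $K>0$ such that, for all $n$ and all $x^n\in\X^n(\Theta)$, the log-likelihood is twice differentiable with $I(x^n,\theta)\le K\,\Id$ at every $\theta$ in a fixed set $V$. Here either
\begin{itemize}
\item[(a)] $V$ is a neighborhood of $\Theta$, or
\item[(b)] $V=\Theta$ has the cone property, and $\hat\theta$ is the maximizer over $N$.
\end{itemize}
\end{itemize}
Then
\begin{equation}
\label{limit}
\lim_{n\to\infty}\Bigl(\frac{2\pi}{n}\Bigr)^{k/2}\C_n=\int_\Theta\sqrt{|I(\theta)|}\,d\theta.
\end{equation}
In particular, Equation (\ref{formula}) holds whenever this integral is positive and finite. The proof is in Appendix \ref{ApA}.
\end{thm}

At an interior point of $\Theta$, the second half of (N) follows from the first. Thus, when $\lambda(\partial\Theta)=0$, (N) is just pointwise asymptotic normality. The next proposition covers all other compact sets as well.

\begin{proposition}[Condition 4 implies (N)]
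\label{prop}
For every compact $\Theta$, Condition 4 implies (N).
\end{proposition}
\begin{proof}
Convergence in distribution is immediate. Every compact set is a decreasing intersection of finite unions of closed dyadic cubes, so (\ref{uniform}) also holds for compact $A$. Take $A=\sqrt n(\Theta-\theta)$. If $\theta$ is a Lebesgue density point of $\Theta$, the measure of the part of any fixed ball outside $A$ tends to zero. Hence $P(Z_\theta\in A)\to1$, and so $P_\theta(\hat\theta\in\Theta)\to1$. Almost every point of $\Theta$ is a density point.
\end{proof}

Taking $K$ to be the largest eigenvalue of $C_0$, we obtain Theorem 4 and Corollary 2 of \cite{fsy}.

\begin{cor}[The Rm-NML code-length]
\label{source}
Assume Conditions 1--5, with $\theta$ in Condition 5 ranging as in (a) or (b). Let $\lambda(\Theta)>0$, so that the right-hand side of Equation (\ref{formula}) is defined. Then Equation (\ref{formula}) holds, and uniformly over $x^n\in\X^n(\Theta)$,
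\begin{equation}
\begin{aligned}
\mathcal{L}_{\mathrm{Rm\text{-}NML}}(x^n)={}&-\log\hat p(x^n)+\frac k2\log\frac n{2\pi}\\
&+\log\int_\Theta\sqrt{|I(\theta)|}\,d\theta+o(1).
\end{aligned}
\end{equation}
\end{cor}

\begin{remark}[The range of $\theta$ in Condition 5]
If Condition 5 is required at every parameter of the model, or merely near $\Theta$, then (a) applies and $\Theta$ may be any compact set. If it is required only on $\Theta$, some assumption on the shape of $\Theta$, such as that in (b), is unavoidable. Appendix \ref{ApC} gives a sequence of densities for which the formula fails without one.
\end{remark}

\begin{remark}[Maximization over $\Theta$]
If $\hat\theta$ is confined to a compact set $\Theta\subset\R^k$, then Condition 4 cannot hold literally. Indeed, at a point of $\Theta$ with largest first coordinate, $\hat\theta-\theta$ stays in a half-space. Hypothesis (N) disregards a null set of parameters, so case (a) of Theorem \ref{main} applies to this convention too.
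\end{remark}

Some parameter sets, such as a whole sphere, do not lie in one chart. Because Theorem \ref{main} allows arbitrary compact sets, they are handled by additivity.

\begin{cor}[Several coordinate systems]
\label{charts}
Let $\Theta$ be a finite union of compact sets $\Theta_j$. Suppose that each $\Theta_j$ satisfies the hypotheses of Theorem \ref{main}, case (a), in its own chart, with a finite integral. Then $\sqrt{|I(\theta)|}\,d\theta$ defines a single measure on $\Theta$, and Equation (\ref{limit}) holds.
\end{cor}
\begin{proof}
By (N) and the delta method, $I^{-1}$ transforms as a covariance matrix almost everywhere on each overlap. Hence the local measures agree. Every intersection of the $\Theta_j$ inherits (N) and (H), so Equation (\ref{limit}) holds for it. Since $S\mapsto\C_n(S)$ is a measure, inclusion--exclusion gives the claim.
\end{proof}

\subsection{Riemannian symmetric spaces}
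Let $\M$ be a connected $D$-dimensional Riemannian symmetric space with distance $d$. Thus its isometries act transitively, and each $o\in\M$ has an isometry $s$ with $s(\exp_ou)=\exp_o(-u)$. Following \cite{fsy}, consider i.i.d.\ data from a distance-determined-type family
\begin{equation}
\pv(x\mid\theta,\gamma)=f\bigl(d(x,\theta)^2,\gamma\bigr),
\end{equation}
where $\theta\in\M$ and $\gamma$ lies in an open subset of $\R^m$. The compact parameter set is now $\Theta\times\Gamma$. For a chart $\phi$ on $\M$, let $I_\phi(\theta,\gamma)$ and $I_\gamma(\theta,\gamma)$ be the two diagonal blocks of the Fisher information in the coordinates $(\phi(\theta),\gamma)$. The following is \cite[Theorem 6]{fsy}.

\begin{thm}[Asymptotic formula on symmetric spaces]
\label{symmetric}
Suppose that the Fisher information of the family exists.
\begin{enumerate}
\item If $\phi$ is orthonormal at $\theta$, then $|I_\phi(\theta,\gamma)|$ is a function $C_\theta(\gamma)$ of $\gamma$ alone.
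\item $|I_\gamma(\theta,\gamma)|$ is a function $C_\gamma(\gamma)$ of $\gamma$ alone.
\item If Theorem \ref{main} or Corollary \ref{charts} applies to $\Theta\times\Gamma$ in such product coordinates, with a positive finite integral, then
\begin{equation}
\begin{aligned}
\log\C_n={}&\frac{D+m}2\log\frac n{2\pi}+\log\vol(\Theta)\\
&+\log\int_\Gamma\sqrt{C_\theta(\gamma)C_\gamma(\gamma)}\,d\gamma+o(1).
\end{aligned}
\end{equation}
\end{enumerate}
The proof is in Appendix \ref{ApB}.
\end{thm}

\section{Example: The Hyperbolic Gaussian Distribution}
\label{Sec4}
We check that the example of \cite{fsy} falls under case (a). On the hyperbolic space $\mathcal{H}^D$ of curvature $-1$, take i.i.d.\ data with density
\begin{equation}
\pv(x\mid\mu,\sigma)=\xi(\sigma)^{-1}e^{-d(x,\mu)^2/(2\sigma^2)},
\end{equation}
where $\xi(\sigma)$ is the normalizing constant. We maximize over $\mathcal{H}^D\times(0,\infty)$ and use Poincar\'e coordinates. Let $\Theta$ be a closed ball of radius $R>0$, and let $\Gamma=[\sigma_{\min},\sigma_{\max}]$ with $0<\sigma_{\min}<\sigma_{\max}$. Put
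\begin{equation*}
Q(\mu)=\frac1n\sum_{i=1}^nd(x_i,\mu)^2,\qquad \tau(\sigma)=\sigma^3\frac{\xi'(\sigma)}{\xi(\sigma)}.
\end{equation*}
Differentiation under the integral gives $\tau=E[d(x,\mu)^2]$ and $\tau'=\sigma^{-3}\operatorname{Var}[d(x,\mu)^2]>0$. The MLE is determined by $\hat\mu=\operatorname{argmin}Q$ and $\tau(\hat\sigma)=Q(\hat\mu)$. We use the standard facts that $\mu\mapsto d(x,\mu)^2/2$ is smooth, has gradient $-\exp_\mu^{-1}x$, and has Riemannian Hessian with eigenvalues in $[1,1+d(x,\mu)]$.

The score has components $\sigma^{-2}\exp_\mu^{-1}x$ and $\sigma^{-3}(d(x,\mu)^2-\tau)$. It has mean zero, and its covariance is the Fisher information. By rotational symmetry, this covariance is diagonal in an orthonormal frame, and
\begin{equation}
C_\theta(\sigma)=\Bigl(\frac{\tau(\sigma)}{D\sigma^4}\Bigr)^D,\qquad C_\gamma(\sigma)=\frac{\tau'(\sigma)}{\sigma^3}.
\end{equation}

For (H), suppose that the MLE lies in $\Theta\times\Gamma$. Then $Q(\mu)\le2\tau(\sigma_{\max})+2d(\mu,\hat\mu)^2$. On a compact neighborhood of $\Theta\times\Gamma$, the entries of the observed information are $O(1+Q(\mu))$, so they are uniformly bounded.

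For (N), let $\eta=(\mu,\sigma)$ be the true parameter. The lower bound on the Hessian gives $2d(\hat\mu,\mu)\le\|\nabla Q(\mu)\|$, which tends to zero by the law of large numbers. Since $|Q(\hat\mu)^{1/2}-Q(\mu)^{1/2}|\le d(\hat\mu,\mu)$, we get $Q(\hat\mu)\to\tau(\sigma)$, and hence $\hat\eta\to\eta$. The likelihood equation reads
\begin{equation*}
\bar I_n\sqrt n(\hat\eta-\eta)=n^{-1/2}\nabla\log\pv(x^n\mid\eta),
\end{equation*}
where $\bar I_n$ is the average of $I(x^n,\cdot)$ over the segment from $\eta$ to $\hat\eta$. Near $\eta$, the Hessian for one observation is continuous and dominated by a multiple of the integrable function $1+d(x,\mu)^2$. Therefore $\bar I_n\to I(\eta)$, and the central limit theorem gives asymptotic normality. The boundary of $\Theta\times\Gamma$ is null, so (N) holds.

Theorem \ref{symmetric} now gives
\begin{equation}
\begin{aligned}
&\log\C_n=\frac{D+1}2\log\frac n{2\pi}+\log\vol(\Theta)\\
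&\ +\log\int_{\sigma_{\min}}^{\sigma_{\max}}\Bigl(\frac{\xi'(\sigma)}{D\sigma\xi(\sigma)}\Bigr)^{D/2}\sqrt{\frac{\tau'(\sigma)}{\sigma^3}}\,d\sigma+o(1).
\end{aligned}
\end{equation}
This is \cite[Corollary 4]{fsy}, except that the factor $D\sigma^2$ printed there should be $D\sigma$, as in the appendix of that paper.

\section{Conclusion}
\label{Sec5}
We have proved the asymptotic formula for the PC by averaging the likelihood over a small ball around the MLE. The argument uses only pointwise asymptotic normality and an upper bound on the observed information. The geometry of the data space enters only through a $\sigma$-finite reference measure, so the same proof applies to Euclidean and discrete data. Like the theorem of \cite{fsy}, our result gives no rate for the $o(1)$ term.

\appendices
\section{Proof of the Asymptotic Formula for the PC}
\label{ApA}
\begin{proof}[Proof of Theorem \ref{main}]
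Write $x$ for $x^n$. Fix $r>0$ and let $B=\{u\in\R^k:\|u\|\le r/\sqrt n\}$. Then $\lambda(B)=v_rn^{-k/2}$, where $v_r$ is the volume of a ball of radius $r$. Define
\begin{equation*}
F_n(\theta)=P_\theta\bigl(\hat\theta\in\Theta,\ \hat\theta-\theta\in B\bigr)\in[0,1].
\end{equation*}
For every Borel set $S$ in the chart, Tonelli's theorem gives
\begin{equation}
\label{tonelli}
\int_SF_n\,d\theta=\int_{\X^n(\Theta)}\int_{S\cap(\hat\theta+B)}\pv(x\mid\theta)\,d\theta\,d\vol(x).
\end{equation}

\emph{Lower bound.} Take $S=\Theta$. Since $\pv(x\mid\theta)\le\hat p(x)$ on $\Theta$,
\begin{equation}
\label{lower}
\int_\Theta F_n\,d\theta\le\lambda(B)\,\C_n.
\end{equation}

\emph{Upper bound.} Assume (a), and let $n$ be so large that $\Theta+B\subset V$. For $x\in\X^n(\Theta)$ and $u\in B$, apply Taylor's formula to the log-likelihood at $\hat\theta$ with increments $u$ and $-u$. The linear terms cancel in the sum, and by (H) each remainder is at least $-Kr^2/2$. The arithmetic--geometric mean inequality therefore gives
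\begin{equation}
\label{taylor}
\frac{\pv(x\mid\hat\theta+u)+\pv(x\mid\hat\theta-u)}2\ge e^{-Kr^2/2}\hat p(x).
\end{equation}
Integrate over $u\in B$ and use (\ref{tonelli}) with $S=\Theta+B$. Since $F_n\le1$,
\begin{equation}
\label{upper}
e^{-Kr^2/2}\lambda(B)\,\C_n\le\int_\Theta F_n\,d\theta+o(1).
\end{equation}
The error is at most $\lambda((\Theta+B)\setminus\Theta)$, which tends to zero because $\Theta$ is compact.

\emph{Limits.} By (N), $F_n(\theta)\to P(\|Z_\theta\|\le r)$ for almost every $\theta\in\Theta$. Put $G(r)=v_r^{-1}\int_\Theta P(\|Z_\theta\|\le r)\,d\theta$. Bounded convergence in (\ref{lower}) and (\ref{upper}) gives
\begin{equation*}
G(r)\le\liminf_{n\to\infty}\frac{\C_n}{n^{k/2}}\le\limsup_{n\to\infty}\frac{\C_n}{n^{k/2}}\le e^{Kr^2/2}G(r).
\end{equation*}
Writing out the normal density, we have
\begin{equation*}
G(r)=\int_\Theta\frac{\sqrt{|I(\theta)|}}{(2\pi)^{k/2}}\biggl(\frac1{v_1}\int_{\|z\|\le1}e^{-r^2z^\top I(\theta)z/2}\,dz\biggr)d\theta.
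\end{equation*}
As $r\downarrow0$, the factor in parentheses increases to $1$. Monotone convergence proves Equation (\ref{limit}).

\emph{Case (b).} Only (\ref{upper}) needs to be checked again. Split $\C_n=\C_n'+\C_n''$, where $\C_n'$ is the contribution of those $x$ with $\hat\theta+B\subset\Theta$. For these $x$, (\ref{taylor}) still holds, so (\ref{tonelli}) with $S=\Theta$ gives (\ref{upper}) for $\C_n'$.

For the other $x\in\X^n(\Theta)$, the ball $\hat\theta+B$ meets $\partial\Theta$, and so lies in $\partial\Theta+2B$. The cone at $\hat\theta$ fills a fixed fraction $c>0$ of this ball for large $n$. The gradient vanishes at $\hat\theta$, so Taylor's formula gives $\pv(x\mid\theta)\ge e^{-Kr^2/2}\hat p(x)$ on that part of the ball. Now (\ref{tonelli}) with $S=\Theta\cap(\partial\Theta+2B)$ yields
\begin{equation*}
c\,e^{-Kr^2/2}\lambda(B)\,\C_n''\le\lambda(\partial\Theta+2B)\to\lambda(\partial\Theta).
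\end{equation*}
The interior of each cone misses $\partial\Theta$, so $\partial\Theta$ has no Lebesgue density point and $\lambda(\partial\Theta)=0$. This proves (\ref{upper}).
\end{proof}

\section{Proof of the Formula on Symmetric Spaces}
\label{ApB}
\begin{proof}[Proof of Theorem \ref{symmetric}]
Fix $o\in\M$, identify $T_o\M$ isometrically with $\R^D$, and put $L(x,u,\gamma)=-\log\pv(x\mid\exp_ou,\gamma)$. The symmetry $s$ at $o$ preserves $P_{o,\gamma}$, and $L(sx,u,\gamma)=L(x,-u,\gamma)$. Hence, at $u=0$, the derivatives $\partial_uL$ and $\partial_u\partial_\gamma L$ are odd under $x\mapsto sx$, while $\partial_u^2L$ and $\partial_\gamma^2L$ are even.

Given $\theta\in\M$ and any chart $\phi$ around it, choose an isometry $h$ with $h(o)=\theta$. It carries $P_{o,\gamma}$ to $P_{\theta,\gamma}$. For $t$ near $\phi(\theta)$, set $u(t)=\exp_o^{-1}(h^{-1}\phi^{-1}(t))$. Then
\begin{equation*}
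-\log\pv(hx\mid\phi^{-1}(t),\gamma)=L(x,u(t),\gamma).
\end{equation*}
The Jacobian $J$ of $u$ at $\phi(\theta)$ satisfies $J^\top J=g_\phi(\theta)$, the matrix of the metric in the chart. By the chain rule, the Hessian in $(t,\gamma)$ at $t=\phi(\theta)$ equals $\operatorname{diag}(J^\top\partial_u^2L\,J,\ \partial_\gamma^2L)$ plus odd terms. Averaging its values at $x$ and $sx$ removes the odd terms, and preserves integrability and the expectation. Thus the Fisher information is
\begin{equation*}
\operatorname{diag}\bigl(J^\top E_{o,\gamma}[\partial_u^2L]\,J,\ E_{o,\gamma}[\partial_\gamma^2L]\bigr).
\end{equation*}
Statements 1 and 2 follow, with $C_\theta(\gamma)=|E_{o,\gamma}[\partial_u^2L]|$ and $C_\gamma(\gamma)=|E_{o,\gamma}[\partial_\gamma^2L]|$. The full determinant is $|g_\phi(\theta)|\,C_\theta(\gamma)C_\gamma(\gamma)$. Since $\sqrt{|g_\phi|}\,d\phi=d\vol$, Equation (\ref{limit}) gives Statement 3.
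\end{proof}

\section{Condition 5 on an Irregular Parameter Set}
\label{ApC}
We show that Conditions 1--5 do not imply Equation (\ref{formula}) if $\Theta$ is an arbitrary compact set and Condition 5 is imposed only for $\theta\in\Theta$. The densities below are chosen separately for each $n$, which the five conditions permit. They are not i.i.d.

Let $N=\R$ and $\Theta=[-1,0]\cup\{1/j:j\ge1\}$, and maximize over $N$. For $1\le j\le n^2$, put $\theta_j=1/(n+j)$. Choose smooth functions $b_j:\R\to[0,1]$ with disjoint supports in $(0,1/n)$, such that $b_j=1$ exactly at $\theta_j$, $b_j''(\theta_j)=0$, and the support of $b_j$ contains no other point of $\Theta$. Set
\begin{equation*}
w_j=\frac{b_j+n^{-2}}{4n},\qquad w_0=1-\sum_{j=1}^{n^2}w_j\ge1-\frac1{2n}.
\end{equation*}
Observe a label $T$ with $P_\theta(T=j)=w_j(\theta)$, together with a variable $Y$ whose law is $\mathcal{N}(\theta,1/n)$ if $T=0$ and $\mathcal{N}(0,1)$ otherwise. To realize this on $(\R^2)^n$, let one coordinate be $Y$, let another encode $T$ by the interval in which it falls, and let the remaining randomness be free of $\theta$.

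The first two derivatives of every $w_j$ vanish on $\Theta$. Hence $I(x^n,\theta)=\mathbf{1}\{T=0\}$ and $I(\theta)=1$ there, which gives Conditions 1, 2, 3, and 5. If $T=0$ and $Y\notin(0,1/n)$, then $\hat\theta=Y$. So Condition 4 holds with $\varepsilon_n=(2n)^{-1}+(2\pi n)^{-1/2}$. However, $T=j\ge1$ forces $\hat\theta=\theta_j\in\Theta$, and therefore
\begin{equation*}
\C_n\ge\sum_{j=1}^{n^2}w_j(\theta_j)\ge\frac n4.
\end{equation*}
Equation (\ref{formula}) would instead give $\C_n\sim\sqrt{n/(2\pi)}$.

\end{document}
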